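# In High Dimensions, Regression via Medians Is Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate Theil-Sen estimator fits subsets of $d$ observations exactly and takes a median of the fits. It needs no clipping, which makes it attractive for differential privacy, but its existing analysis in growing dimension loses a factor $\sqrt d$ against ordinary least squares (OLS). We show that nothing is lost, not even a constant. Whenever $d\to\infty$ and $n-d\to\infty$, the Theil-Sen and OLS estimates of any linear contrast differ by a vanishing fraction of a standard error. This holds for every log-concave covariate distribution and a broad class of symmetric errors. We also determine the error of the private estimator to first order, with exact constants.

## 1 Introduction

**Background & Motivation** Given data $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\mathbb R$, each set $S$ of $d$ observations in general position determines an exact fit $\theta_S=X_S^{-1}y_S$. The multivariate Theil-Sen estimator is a median of these fits. The paper *Differentially Private Linear Regression via Medians* [Ano22] computes this median privately. The result is a differentially private (DP) regression algorithm that needs no bounds on the data.

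The statistical price of this approach appears steep. For Gaussian data each $\theta_S$ has Cauchy errors, and the accuracy theorem of [Ano22] has a non-private term of order $\sqrt{d/n}$ per coordinate, where OLS has $1/\sqrt n$. Yet the same paper reports simulations in which the non-private estimator, given enough overlapping subsets, is about as accurate as OLS. We ask: *how much accuracy is really lost by replacing least squares with a median of exact fits?*

In high dimensions the answer is none. To first order, the two estimators are the same random variable. This holds when $n\gg d$, when $n=2d$, and even when $n=d+\log d$.

**Inspiration for Our Approach** Here is the calculation that we will justify. Standardize the errors of the fits and average their signs. Two fits that share $d-q$ observations have signs with covariance about $\frac4{\pi^2}\frac{d-q}{dq}$. For two random subsets $q\approx d(n-d)/n$, so the average sign has variance about $\frac4{\pi^2(n-d)}$. Moving the threshold changes the average sign at rate $2/\pi$, twice the Cauchy density at zero. The median should therefore have variance $1/(n-d)$, which is that of OLS.

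The difficulty is the covariance. It is small, it involves the inverses of two dependent square matrices, and we need its leading constant without assuming independent entries. We reveal the rows one at a time and show that only the last few can matter. On the small subspace left by the earlier rows, the covariate distribution is nearly rotation invariant. A reflection then cancels the contribution of the last rows.

### 1.1 The Algorithm

Fix a nonzero contrast $v\in\mathbb R^d$, such as a coordinate vector. The *Theil-Sen estimate* $\hat\theta^{\rm TS}_v$ is any median of the $\binom nd$ numbers $\langle v,\theta_S\rangle$. Its private version is Algorithm 1, which is due to [Ano22] and is stated here for one contrast.

> **Algorithm 1** Private Theil-Sen estimator [Ano22].
>
> **Parameters:** privacy parameter $\varepsilon_0$, number of partitions $\ell$, range $[-r,r]$.
>
> 1. Set $m=\lfloor n/d\rfloor$. Independently $\ell$ times, draw $m$ disjoint $d$-subsets of $[n]$ uniformly at random.
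> 2. Compute $\langle v,\theta_S\rangle$ for all $\ell m$ subsets, using the pseudoinverse if $X_S$ is singular.
> 3. Output $\hat\theta^{\rm DP}_v\in[-r,r]$ with density at $t$ proportional to
> $$\exp\Big(-\frac{\varepsilon_0}{2\ell}\max\big\{\#\{S:\langle v,\theta_S\rangle<t\},\ \#\{S:\langle v,\theta_S\rangle>t\}\big\}\Big).$$

### 1.2 Our Results

For accuracy, we assume i.i.d. observations $y_i=\langle\theta^*,x_i\rangle+\sigma z_i$ with $\sigma>0$, where:

- $x_i$ is log-concave and $\Sigma=\mathbb E[x_ix_i^T]$ is invertible. It need not be centered, and an intercept is allowed.
- $z_i$ is independent of $x_i$ and symmetric, with variance one, a bounded density and a finite fifth absolute moment.

The law of $z_i$ is fixed. Everything else may vary with $n$, so all limits are uniform over designs and contrasts. Put $\sigma_v=\sigma\sqrt{v^T\Sigma^{-1}v}$ and $\hat\theta^{\rm OLS}_v=v^T(X^TX)^{-1}X^Ty$.

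**Theorem 1.1 (Main Result).** *If $d\to\infty$ and $n-d\to\infty$, then, in probability,*
$$\frac{\hat\theta^{\rm TS}_v-\hat\theta^{\rm OLS}_v}{\sigma_v/\sqrt{n-d}}\to0\qquad\text{and}\qquad\frac{\sigma\sqrt{v^T(X^TX)^{-1}v}}{\sigma_v/\sqrt{n-d}}\to1 .$$
*The same holds if the median is taken over only $B$ independent uniformly random subsets, where $B/(n-d)\to\infty$.*

**Theorem 1.2 (Private Estimator).** *Algorithm 1 is $\varepsilon_0$-DP. Suppose that $d\to\infty$, $\varepsilon_0\le1$, $\varepsilon_0m\to\infty$, $|\langle v,\theta^*\rangle|\le r-\sigma_v$ and $\log(r/\sigma_v)=o(\varepsilon_0m)$. Then, for any $\ell\ge1$,*
$$\frac{\hat\theta^{\rm DP}_v-\hat\theta^{\rm OLS}_v}{\sigma_v}=\frac{\pi\,\xi}{2\sqrt{\ell m}}+\frac{2\pi\,\Lambda}{\varepsilon_0m}+o_P\Big(\frac1{\sqrt n}+\frac1{\sqrt{\ell m}}+\frac1{\varepsilon_0m}\Big).$$
*Here $\xi$ has mean zero given the data, $\mathbb E\xi^2\to1$ and $\mathbb E\xi^4=O(1)$. The variable $\Lambda$ is standard Laplace and independent of the data and of $\xi$.*

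**Accuracy Guarantee** With Gaussian errors, Theorem 1.1 gives $\sqrt{n-d}\,(\hat\theta^{\rm TS}_v-\langle v,\theta^*\rangle)/\sigma_v\to\mathcal N(0,1)$ in distribution. The estimator is therefore fully efficient. This is an effect of dimension: for $d=1$ and centered Gaussian data it is a median of Cauchy variables, with efficiency $4/\pi^2$ relative to OLS. The theorem also shows that any first-order advantage of Theil-Sen under non-Gaussian errors in our class disappears as $d$ grows.

**Pure DP vs. Concentrated DP** Releasing all $d$ coordinates is $\varepsilon$-DP with $\varepsilon_0=\varepsilon/d$, and $\rho$-zCDP with $\varepsilon_0=\sqrt{8\rho/d}$ [Ano22, Prop. A.1]. Theorem 1.2 then applies to each coordinate.

**Limitations** Our results are asymptotic and concern one contrast at a time. They do not bound the maximum error over all coordinates. The privacy term in Theorem 1.2 is exact for Algorithm 1, but other private algorithms have smaller ones.

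### 1.3 Related Work

The estimator goes back to Theil [The50] and Sen [Sen68]. Zhou and Serfling [ZS08] and Dang, Peng, Wang and Zhang [DPWZ08] prove asymptotic normality for multivariate versions. Closest to our question are Li, Peng and Tan [LPT], who show for a depth-based version that efficiency under normal errors increases with the number of parameters. As far as we know, all earlier limit theorems for these estimators hold $d$ fixed. Their usual tool, the first-order projection of a U-statistic, misses a constant fraction of the variance when $d$ is proportional to $n$.

By a formula of Jacobi, OLS is the mean of the $\theta_S$ under weights $\det(X_S)^2$ (see [DW17]). Our median uses no weights. Work on bagging [LJB20; PDK23] analyzes averages of subsample fits, whereas a Gaussian fit on exactly $d$ points has no mean. For a scalar mean, Minsker [Min22] shows that a median over all subsets of growing size attains the optimal constant. There each subset estimate is nearly Gaussian, while ours remain Cauchy.

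Private Theil-Sen estimators for simple regression appear in [DL09; AMSSV22; SV22]. Smith [Smi11] obtains efficient private estimators in fixed dimension by aggregating large blocks. Brown et al. [BHH+24] add noise of order only $\tilde O(\sqrt d/(\varepsilon n))$ per coordinate, under approximate DP and given bounds on leverages and residuals. Brown, Linder, Majid and Singhal [BLMS26] reduce the sample cost of subsample-and-aggregate for a single coefficient.

Our proof borrows from Tao and Vu [TV10] the idea of projecting a few rows onto the kernel of the others. For independent entries, the Cauchy limit of a single fit is known as Girko's arctangent law (see also [NV18]). We also use the Stein kernel construction of [CFP19] and random rounding as in [Liv21].

## 2 Examples

We report no new experiments. We instead apply the theorems to the settings that motivated [Ano22].

### 2.1 Synthetic Data

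The simulations in [Ano22] use Gaussian covariates and uniform covariates on $[0,1]^d$. Both are covered, as is the uniform law on any convex body.

Multiplying each observation $(x_i,y_i)$ by its own nonzero number changes none of the $\theta_S$. The theorems therefore survive arbitrary, even adversarial, rescaling of the rows. The comparison is then with an oracle that undoes the rescaling before running OLS. This covers centered multivariate Cauchy data, for instance.

### 2.2 Values of $\ell$

The three leading sources of error in Algorithm 1 have asymptotic variances
$$\frac{\sigma_v^2}n,\qquad\frac{\pi^2d\,\sigma_v^2}{4\ell n},\qquad\frac{8\pi^2d^2\sigma_v^2}{\varepsilon_0^2n^2}.$$
The choice $\ell=1$ is made in [Ano22] on the grounds that more partitions require more noise. To first order they do not, and the factor $\sqrt d$ comes entirely from this choice.

Under the hypotheses of Theorem 1.2, the private estimate equals OLS up to $o_P(\sigma_v/\sqrt n)$ if and only if $\ell/d\to\infty$ and $n\varepsilon_0^2/d^2\to\infty$. Necessity follows from the fourth moment bound and the Paley-Zygmund inequality.

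## A Proof of Main Result

**Proposition A.1 (Privacy [Ano22]).** *Algorithm 1 is $\varepsilon_0$-DP.*

*Proof.* The subsets are independent of the data and each observation lies in at most $\ell$ of them. Step 3 is therefore the exponential mechanism [MT07] for a loss of sensitivity $\ell$. ∎

Write $|\cdot|$ for Euclidean length and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Positive constants $c,C$ may depend on the law of $z$ and on the moment order $p$.

Call a log-concave vector *normalized* if $\mathbb E[xx^T]=I$. Replace $x_i$ by $\Sigma^{-1/2}x_i$, so that it is normalized, and let $u$ be the unit vector along $\Sigma^{-1/2}v$. In units of $\sigma_v$, the errors of $\langle v,\theta_S\rangle$ and $\hat\theta^{\rm OLS}_v$ are $\langle a_S,z\rangle$ and $\langle w,z\rangle$, where
$$a_S=X_S^{-T}u\ \ \text{(padded with zeros)},\qquad w=X(X^TX)^{-1}u .$$
Put $\hat a_S=a_S/|a_S|$ and
$$W=\frac{\langle w,z\rangle}{|w|},\qquad h_S(\tau)=\operatorname{sgn}(\langle a_S,z\rangle-\tau),\qquad U(\tau)=\binom nd^{-1}\sum_Sh_S(\tau).$$
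Note that $\mathbb EW=0$ and $\mathbb EW^2=1$. Both theorems follow from the next expansion.

**Proposition A.2 (Accuracy).** *Let $d\to\infty$ and $n-d\to\infty$. Then $\sqrt{n-d}\,|w|\to1$ in probability, and for every deterministic $\tau\to0$,*
$$\Big\|U(\tau)-\frac2\pi\Big(\frac W{\sqrt{n-d}}-\tau\Big)\Big\|_2=o\Big(\frac1{\sqrt{n-d}}+|\tau|\Big).$$

We study one subset in Lemmas A.3–A.6, two overlapping subsets in Lemma A.7, the noise in Lemma A.8, and OLS in Lemma A.9.

**Facts about log-concave vectors.** The projection of a normalized vector onto a subspace is normalized in that subspace. Let $x\in\mathbb R^k$ be normalized. Its mean $\mu$ has $|\mu|\le1$, and the following hold.

- **(F1)** For unit $f$, $\|\langle x,f\rangle\|_p\le C$ and $\mathbb P[|\langle x,f\rangle|\le t]\le Ct$ [BGVV14, Ch. 2].
- **(F2)** $\operatorname{Var}f(x)\le C\log(2k)\,\mathbb E|\nabla f(x)|^2$ for locally Lipschitz $f$. Klartag [Kla23] proves this for identity covariance, and it passes to translates of contractions. As usual, it implies $\|f(x)-\mathbb Ef(x)\|_p\le C\sqrt{\log 2k}$ for 1-Lipschitz $f$.
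- **(F3)** A log-concave density on $\mathbb R^k$ with identity covariance is at most $C^k$ [KL25]. Projecting orthogonally to $\mu$ gives $\mathbb P[|\sum_ib_ix_i|\le t\sqrt k]\le(Ct)^{k-1}$ for independent copies $x_i$ and unit $b$.

By (F2), $\||x|-\sqrt k\|_p\le C\sqrt{\log2k}$. Combining this with (F3), for all $k$ above a threshold $k_p$,
$$\|k/|x|^2-1\|_p\le Ck^{-1/3}.\tag{1}$$
By (F1), a matrix with at most $k$ independent normalized rows in $\mathbb R^k$ has full rank almost surely. For fixed $k$, it and its pseudoinverse have norm $O_P(1)$, because (F1) bounds from below the distance of each row to the span of the others.

**One subset.** Let $A$ be a $d\times d$ matrix with i.i.d. normalized rows, and let $a=A^{-T}u$. Let $A_k$ consist of the first $d-k$ rows. It has a $k$-dimensional kernel $N_k$, with projection $P_k$, and a pseudoinverse $M_k=A_k^+$. It generates a $\sigma$-field $\mathcal F_k$, which grows as $k$ decreases. We have
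$$(I-P_k)A^{-1}=[\,M_k\ \ 0\,].\tag{2}$$
Passing from $k$ to $k-1$ reveals a row $x$, and $P_{k-1}=P_k-ee^T$ with $e=P_kx/|P_kx|$. For $\mathcal F_k$-measurable unit vectors $f,g$, (F1) and (1) give
$$\mathbb E\Big[\frac{\langle x,f\rangle\langle x,g\rangle}{|P_kx|^2}\,\Big|\,\mathcal F_k\Big]=\frac{\langle f,g\rangle}k+O(k^{-4/3}),\tag{3}$$
and the same ratio has conditional $L^p$ norm $O(1/k)$.

Call $\beta$ *admissible at level $q$* if it is $\mathcal F_q$-measurable, orthogonal to $N_q$, and satisfies $|\beta|^2\le d/q$. For $k\le q$ define
$$\beta_k=(I-P_k)A^{-1}(A_q\beta,0).$$
This is the shortest vector that agrees with $\beta$ on the first $d-q$ rows and is orthogonal to the next $q-k$. In particular it is $\mathcal F_k$-measurable, and $\beta_q=\beta$.

**Lemma A.3.** *For each $p\ge2$ there is $k_p$ such that the following hold when $k_p\le s<d$.*

*(a) For a fixed unit vector $f$, the variable $V=d|P_sf|^2/s$ satisfies $\|V\|_p+\|1/V\|_p\le C$ and $\|V-1\|_2\le Cs^{-1/6}$.*

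*(b) If $\beta$ is admissible at level $q\ge s$, then $\|\beta_s\|_p\le C\sqrt{d/s}$ and $\|\langle u,\beta_s-\beta\rangle\|_p\le Cs^{-1/3}$.*

*(c) We have*
$$\mathbb E|M_s^Tu|^2=(1+O(s^{-1/6}))\frac{d-s}{ds},\quad\|M_s^Tu\|_p\le\frac C{\sqrt s},\quad\mathbb E\|M_s\|_F^2\le\frac{Cd}s,\quad\big\|\|M_s\|_{\rm op}\big\|_p\le\frac{C\sqrt d}s.$$

*(d) $\|1/|a|\|_p\le C$, and $\|\hat a_i\|_p\le C/\sqrt d$ for every $i$.*

*Proof.* (a) Let $g$ be the direction of $P_kf$. Then $|P_{k-1}f|^2=|P_kf|^2(1-\eta)$ with $\eta=\langle x,g\rangle^2/|P_kx|^2$. Also $(1-\eta)^{-1}=1+\langle x,g\rangle^2/|P'x|^2$, where $P'$ projects onto $N_k\cap g^\perp$. By (3), applied with $P_k$ or $P'$, each fixed integer $j$ satisfies
$$\mathbb E[(1-\eta)^j\mid\mathcal F_k]=1-j/k+O(k^{-4/3}).$$
Multiplying over $s<k\le d$ gives $\mathbb EV^j=\exp(O(s^{-1/3}))$, which implies the claims.

(b) We have $\beta_{k-1}=\beta_k-\langle x,\beta_k\rangle P_kx/|P_kx|^2$, and the two terms are orthogonal. So $|\beta_k|^2$ is multiplied by $1+\langle x,g\rangle^2/|P_kx|^2$, where $g$ is the direction of $\beta_k$. The first bound follows as in (a).

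Consequently $|\beta_k||P_ku|$ is bounded in $L^p$. The increment of $\langle u,\beta_k\rangle$ is $-\langle x,\beta_k\rangle\langle x,P_ku\rangle/|P_kx|^2$, which has $L^p$ norm $O(1/k)$. Since $\beta_k\perp P_ku$, its conditional mean has $L^p$ norm $O(k^{-4/3})$ by (3). Sum the means, and apply Burkholder's inequality to the centered increments.

(c) The columns of $M_s$ are exchangeable, and the last is $P_{s+1}x/|P_{s+1}x|^2$. The first three claims follow from (a), (F1) and (1) by summing over columns.

For the fourth, split the columns into at most $d/s$ groups of size at most $s$. By exchangeability, a group of size $j$ is distributed as $G^+$, where $G$ consists of the last $j$ rows of $A_s$ restricted to $N_D$, with $D=s+j\ge2j$. Since $\|M_s\|_{\rm op}^2$ is at most the sum of the groups' squared norms, it suffices to bound $\sqrt D\|G^+\|_{\rm op}$ in $L^p$.

Let $t$ be small. Suppose that $|G^Tb|\le t\sqrt D$ for a unit vector $b$, and that $\|G\|_F^2\le jD/t$. Round the coordinates of $b$ independently and without bias to $t^{3/2}j^{-1/2}\mathbb Z$. The result $b'$ has $\mathbb E|G^T(b-b')|^2\le t^2D$. So one of at most $(Ct^{-3/2})^j$ lattice points with $\frac12\le|b'|\le2$ satisfies $|G^Tb'|\le2t\sqrt D$. By (F3) this has probability at most $C^Dt^{D/4-1}\le t^{D/8-1}$. The Frobenius condition fails with probability $O(t^{2p})$ by (F1). These tail bounds suffice for large $D$.

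(d) Fix a large constant $s$. Let $R$ index the last $s$ rows, and let $G$ be these rows restricted to $N_s$. Projecting $A^Ta=u$ onto $N_s$ gives
$$G^Ta_R=P_su.\tag{4}$$
Hence $|a_R|\ge|P_su|/\|G\|_F$, and $\||a_R|^{-2}\|_p\le Cd$ by (a). The same bound holds for each of $J=\lfloor d/s\rfloor$ disjoint groups of rows. Now use $|a|^{-2}\le J^{-2}\sum_R|a_R|^{-2}$.

Next project all rows onto $u^\perp$. Let $A'$ be the first $d-1$ projected rows and $x'$ the last. Then $(a_1,\dots,a_{d-1})=-a_dA'^{-T}x'$, so $|\hat a_d|\le1/|A'^{-T}x'|$. Condition on $x'$, apply the first bound in dimension $d-1$, and use (1). ∎

The next lemma says that on the small kernel left by the earlier rows, a new row is nearly rotation invariant.

**Lemma A.4.** *Fix a sufficiently large $s$, and let $x$ be a fresh row. Given $\mathcal F_s$, let $\delta$ be the supremum, over rotations $O$ of $N_s$, of the Wasserstein-1 distance between the laws of $P_sx$ and $OP_sx$. Then $\mathbb E\delta\to0$ as $d\to\infty$.*

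*Proof.* For a deterministic matrix $K$, let $D_k(K)=\min_{t\in\mathbb R}\|P_kKP_k-tP_k\|_F^2$. Let $E$ be the minimizing difference, which is traceless. Then
$$D_{k-1}(K)\le\|P_{k-1}EP_{k-1}\|_F^2=\|E\|_F^2-|Ee|^2-|E^Te|^2+(e^TEe)^2 .$$
By (3), each of $|Ee|^2$ and $|E^Te|^2$ has conditional mean $(1/k+O(k^{-4/3}))\|E\|_F^2$. For the row being revealed, $x^TEx$ has mean zero and, by (F2), variance at most $C\log(2k)\|E\|_F^2$. Moreover $\mathbb P[|P_kx|^2<k/2\mid\mathcal F_k]=O(k^{-4/3})$ by (1). So the last term has conditional mean $O(k^{-4/3})\|E\|_F^2$. Multiplying the factors $1-2/k+O(k^{-4/3})$ gives
$$\mathbb ED_s(K)\le C(s/d)^2\|K\|_F^2.\tag{5}$$

For smooth $\Psi:\mathbb R^d\to\mathbb R^d$ with bounded Jacobian, (F2) gives $|\mathbb E\langle x-\mu,\Psi(x)\rangle|^2\le Cd\log(2d)\,\mathbb E\|\nabla\Psi(x)\|_F^2$. As in [CFP19], Riesz representation yields a matrix function $K$ with
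$$\mathbb E\langle x-\mu,\Psi(x)\rangle=\mathbb E\langle K(x),\nabla\Psi(x)\rangle,\qquad\mathbb E\|K(x)\|_F^2\le Cd\log(2d).$$

Condition on $\mathcal F_s$ and write $O=e^\Omega$, where $\Omega$ is antisymmetric, supported on $N_s$, and has $\|\Omega\|_{\rm op}\le\pi$. Smooth a 1-Lipschitz function on $N_s$ with a Gaussian of width $\eta$. This changes it by at most $\eta\sqrt s$, and the result $f$ has $\|\nabla^2f\|_F\le C_s/\eta$. Put $f_t(x)=f(e^{t\Omega}P_sx)$, so that $\partial_tf_t(x)=-\langle x,\Omega\nabla f_t(x)\rangle$.

The Jacobian of $\Psi=\Omega\nabla f_t$ is $\Omega\nabla^2f_t$. It is supported on $N_s$. It is also traceless, being the product of an antisymmetric and a symmetric matrix. Therefore
$$\big|\partial_t\mathbb E[f_t(x)\mid\mathcal F_s]\big|\le\pi|P_s\mu|+\frac{C_s}\eta\,\mathbb E\big[D_s(K(x))^{1/2}\mid\mathcal F_s\big].$$
This bound does not depend on $f$ or $O$. Integrate over $t\in[0,1]$, and use (5) and Lemma A.3(a):
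$$\mathbb E\delta\le2\eta\sqrt s+C_s(1+1/\eta)\sqrt{\log(2d)/d}.$$
Let $d\to\infty$ and then $\eta\to0$. ∎

**Lemma A.5.** *If $q\to\infty$ with $q\le d$, then $\mathbb E[1/|a|\mid\mathcal F_q]\to\sqrt{2/\pi}$ in every $L^p$. Also $|a|=O_P(1)$.*

*Proof.* Append an independent standard Gaussian $g_i$ to each row. The new rows are normalized in $\mathbb R^{d+1}$. Their unit normal $\nu$ satisfies $\langle a,g\rangle=-\langle\nu,f_1\rangle/\langle\nu,f_2\rangle$, where $f_1=(u,0)$ and $f_2=(0,1)$.

Fix $s$ and condition on the first $d+1-s$ new rows. They eventually determine $\mathcal F_q$, and their kernel $N$ has dimension $s$. By Lemma A.4, averaged over a uniformly random rotation, the projections onto $N$ of the remaining $s-1$ rows can be coupled within $o_P(1)$ to independent rotation-invariant vectors. The matrix of these projections has a pseudoinverse of norm $O_P(1)$. So, up to sign, $\nu$ is within $o_P(1)$ of a uniform unit vector in $N$.

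By Lemma A.3(a) and polarization, the projections of $f_1,f_2$ onto $N$ have Gram matrix $\frac s{d+1}(I+O_P(s^{-1/6}))$. The ratio of two orthonormal linear forms in a uniform unit vector is standard Cauchy. Letting $d\to\infty$ and then $s\to\infty$, we get for each $t>0$
$$\mathbb E[e^{-t^2|a|^2/2}\mid\mathcal F_q]=\mathbb E[\cos(t\langle a,g\rangle)\mid\mathcal F_q]\to e^{-t}\quad\text{in }L^1 .$$
Taking $t$ small shows that $|a|$ is tight. By Lemma A.3(d), the left side has mean at most $C\min(1,t^{-2})$. We may thus integrate over $t>0$ to obtain $\sqrt{\pi/2}\,\mathbb E[1/|a|\mid\mathcal F_q]\to1$ in $L^1$. Lemma A.3(d) upgrades this to $L^p$. ∎

We come to the cancellation that produces the sharp constant.

**Lemma A.6.** *Let $q\to\infty$ with $q<d$, and let $\beta$ be admissible at level $q$. Put $Y(\beta)=\langle u,\beta_0-\beta\rangle/|a|$. Then $\|Y(\beta)\|_p\le C$ and $\mathbb EY(\beta)\to0$, uniformly in $\beta$.*

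*Proof.* Fix a large even $s$, with $R$ and $G$ as in (4). The vector $A(\beta_0-\beta_s)$ vanishes outside $R$ and has entries $-\langle x_i,\beta_s\rangle$ on $R$. Hence
$$Y=Z+\frac{\langle u,\beta_s-\beta\rangle}{|a|},\qquad Z=-\sum_{i\in R}\hat a_i\langle x_i,\beta_s\rangle .$$
Lemma A.3 and Hölder's inequality give $\|Y-Z\|_p\le Cs^{-1/3}$ and $\|Z\|_p\le C\sqrt s$. Choosing $s$ to depend only on $p$ proves the moment bound.

*Step 1: reduction to an odd function.* Put
$$\alpha=\frac{a_R}{|a_R|},\qquad\bar x=\sum_{i\in R}\alpha_ix_i,\qquad F=-\frac{\langle\bar x,\beta_s\rangle}{|M_s^T\bar x|},\qquad\kappa=|\hat a_R|\,|M_s^T\bar x|,$$
with $0/0=0$. Then $Z=\kappa F$. The coordinates of $a$ outside $R$ form the vector $M_s^T(u-|a_R|\bar x)$, so $|\kappa-1|\le|\hat a_R|+|M_s^Tu|/|a|$. By Lemma A.3,
$$\mathbb E|\kappa-1|\le Cs^{-1/2}+o(1).\tag{6}$$
On the event $\kappa\ge\frac12$ we have $d^{-1/2}|M_s^T\bar x|\ge1/(2\sqrt d|\hat a_R|)$, which is bounded away from zero in probability.

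*Step 2: reflection.* We construct rows $(\tilde x_i)_{i\in R}$, with the same law as $(x_i)_{i\in R}$ given $\mathcal F_s$, such that
$$P_s\tilde x_i=-P_sx_i+o_P(1),\qquad d^{-1/2}L^T(\tilde x_i-x_i)=o_P(1)\quad\text{for }L\in\{\beta_s,M_s\}.\tag{7}$$
Fix $s'>s$. Since $s$ is even, $O=I-2P_s$ restricts to a rotation of $N_{s'}$. Lemma A.4 gives couplings, independent over $i$ given $\mathcal F_s$, with $\mathbb E|P_{s'}(\tilde x_i-Ox_i)|\to0$. This proves the first part of (7). Since $OL=L$,
$$L^T(\tilde x_i-x_i)=L^TP_{s'}(\tilde x_i-Ox_i)+L^T(I-P_{s'})(\tilde x_i-x_i).$$
The first term is $o_P(\sqrt d)$, because $\|L\|_F=O_P(\sqrt d)$. By (2), $(I-P_{s'})L$ is either $\beta_{s'}$ or $M_{s'}$ padded with zeros. So the second term has mean square at most $Cd/s'$. Letting $s'\to\infty$ slowly enough proves (7).

*Step 3: cancellation.* Define $\tilde G,\tilde\alpha,\tilde F$ from the new rows. We have $\tilde G=-G+o_P(1)$, and $G$ and $G^{-1}$ have norm $O_P(1)$. By (4), $\tilde\alpha=-\alpha+o_P(1)$. By (7), $d^{-1/2}L^T\bar x$ then changes sign, up to $o_P(1)$, for both choices of $L$. Thus $\tilde F=-F+o_P(1)$ on the event $\kappa\ge\frac12$, while $\tilde F$ has the same law as $F$.

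Let $\chi$ be clipping to $[-T,T]$. We have shown that $|\mathbb E\chi(F)|\le T\,\mathbb P[\kappa<\frac12]+o(1)$. Also $|\chi(\kappa F)-\chi(F)|\le T|\kappa-1|$. With (6) and the moment bounds,
$$\limsup|\mathbb EY|\le C/T+Cs^{-1/3}+CTs^{-1/2}.$$
Let $s\to\infty$ and then $T\to\infty$. ∎

**Two subsets.** We can now compute the correlation of overlapping fits.

**Lemma A.7.** *Let $a=a_S$ and $a'=a_{S'}$, where $|S\setminus S'|=q<d$ and $q\to\infty$. Put $\rho=\langle\hat a,\hat a'\rangle$. Then*
$$\mathbb E\rho=\frac2\pi\frac{d-q}{dq}+o\Big(\frac1q\Big),\quad\|\rho\|_p\le\frac C{\sqrt q},\quad\mathbb E\Big|\sum_i\hat a_i\hat a_i'^3\Big|\le\frac C{d\sqrt q},\quad\mathbb E\frac1{|a||a'|}\to\frac2\pi.$$

*Proof.* List the common rows $Q=S\cap S'$ first. Given $\mathcal F_q$, the two subproblems are independent and identically distributed, so the last claim follows from Lemma A.5.

Extend $Y$ linearly to all $\beta\perp N_q$. For $b\in\mathbb R^Q$ and $\beta=M_qb$, we have $\langle a_Q,b\rangle=\langle u,\beta_0\rangle$. That is,
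$$\langle\hat a_Q,b\rangle=\langle M_q^Tu,b\rangle/|a|+Y(M_qb).\tag{8}$$
Let $\gamma\perp N_q$ represent the linear functional $\beta\mapsto\mathbb E[Y(\beta)\mid\mathcal F_q]$. Apply Lemma A.6 to $\beta=\sqrt{d/q}\,\gamma/|\gamma|$. It shows that $\sqrt{d/q}\,|\gamma|$ tends to zero in $L^1$ and is bounded in every $L^p$. So it tends to zero in $L^4$. By (8),
$$\mathbb E[\hat a_Q\mid\mathcal F_q]=\mathbb E[1/|a|\mid\mathcal F_q]\,M_q^Tu+M_q^T\gamma .$$
By Lemmas A.3(c) and A.5, this is within $o(q^{-1/2})$ of $\sqrt{2/\pi}\,M_q^Tu$ in $L^2$. The first claim follows, because $\mathbb E\rho=\mathbb E|\mathbb E[\hat a_Q\mid\mathcal F_q]|^2$.

For any $\mathcal F_q$-measurable unit vector $b$, (8) and Lemmas A.3 and A.6 give $\|\langle\hat a_Q,b\rangle\|_p\le C/\sqrt q$. Condition on the rows in $S'\setminus S$, and take $b$ along $\hat a'_Q$ or along its entrywise cube. The former has length at most one. The latter has $L^2$ norm at most $C/d$ by Lemma A.3(d). ∎

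**The noise.** Let $\varphi$ be the standard Gaussian density. Call a unit vector *flat* if its entries have magnitude at most $\Delta=d^{-0.45}$. By Lemma A.3(d), $\hat a_S$ is flat with probability $1-O(d^{-3})$.

**Lemma A.8.** *Let $b,b'$ be deterministic unit vectors and $\tau,\tau'\in\mathbb R$. Put $\rho=\langle b,b'\rangle$ and $\bar\tau^2=\tau^2+\tau'^2$.*

*(a) The density of $\langle b,z\rangle$ is at most $C$. For flat $b$ it converges uniformly to $\varphi$ as $d\to\infty$.*

*(b) For flat $b$, $\big|\mathbb E[\operatorname{sgn}(\langle b,z\rangle-\tau)\,z]-2\varphi(\tau)b\big|\le Cd^{-3/4}$.*

*(c) For flat $b,b'$, the quantity $\mathbb E[\operatorname{sgn}(\langle b,z\rangle-\tau)\operatorname{sgn}(\langle b',z\rangle-\tau')]$ differs from $\frac2\pi(\rho+\tau\tau')$ by at most*
$$C\Big(|\rho|^3+\bar\tau^2(|\rho|+\bar\tau^2+d^{-1/2})+d^{-5/4}+d^{-0.8}|\rho|+d^{0.1}\Big|\sum b_i^3b_i'\Big|+d^{0.1}\Big|\sum b_ib_i'^3\Big|\Big).$$

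*Proof.* The characteristic function $\psi$ of $z_1$ is real and square integrable. It satisfies $|\psi(t)|\le e^{-c\min(t^2,1)}$, and $\log\psi(t)=-t^2/2+c_4t^4+O(|t|^5)$ near zero, for some real $c_4$.

(a) If some $b_i^2\ge\frac12$, that summand alone bounds the density. Otherwise, the weighted AM-GM inequality gives $\prod_i|\psi(tb_i)|\le\sum_ib_i^2|\psi(tb_i)|^{1/b_i^2}$. For $T\ge0$,
$$\int_{|t|>T}|\psi(tb_i)|^{1/b_i^2}dt\le\int_{|t|>T}e^{-ct^2}dt+C|b_i|^{-1}e^{-c/b_i^2}.$$
So the characteristic function of $\langle b,z\rangle$ is bounded in $L^1$, and for flat $b$ it converges in $L^1$ to $e^{-t^2/2}$. Apply Fourier inversion.

For (b) and (c), let $\operatorname{sg}(y)=\frac2\pi\int_{d^{-2}}^{d^2}\sin(ty)\,dt/t$, which is uniformly bounded. The difference $\operatorname{sgn}-\operatorname{sg}$ has a low-frequency part that is $d^{-2}$-Lipschitz and vanishes at zero. Its high-frequency part is at most $C\min(1,d^{-2}/|y|)$.

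(b) By (a), the difference evaluated at $\langle b,z\rangle-\tau$ has variance $O(d^{-2})$. By Bessel's inequality, replacing $\operatorname{sgn}$ by $\operatorname{sg}$ costs $O(1/d)$. Next,
$$\mathbb E[z_i\sin(t(\langle b,z\rangle-\tau))]=-\cos(t\tau)\,\psi'(tb_i)\prod_{j\ne i}\psi(tb_j).$$
For $t\le\log d$ this equals $\cos(t\tau)\,tb_ie^{-t^2/2}(1+O(\Delta^2\log^4d))$. For larger $t$ its magnitude is at most $t|b_i|e^{-c\log^2d}$. Integrating proves (b).

(c) We may assume $|\rho|\le\frac12$ and $\bar\tau\le1$, since otherwise the bound is trivial. For Gaussian $z$ the expectation equals
$$4\int_0^\tau\varphi\int_0^{\tau'}\varphi+4\int_0^\rho\varphi_t(\tau,\tau')\,dt,$$
where $\varphi_t(\tau,\tau')=(1+O(t^2+\bar\tau^2))/(2\pi)$ is the bivariate normal density with correlation $t$. This satisfies the bound. It remains to compare our noise with Gaussian noise.

For either noise, replacing $\operatorname{sgn}$ by $\operatorname{sg}$ costs $O(d^{-2}\log d)$. Put $\psi_\pm=\prod_i\psi(tb_i\pm t'b_i')$. The resulting double integral, against $\frac2{\pi^2}\frac{dt\,dt'}{tt'}$, has integrand
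$$\cos(t\tau)\cos(t'\tau')(\psi_--\psi_+)+\sin(t\tau)\sin(t'\tau')(\psi_-+\psi_+).$$
Let $T=\max(t,t')$. The vectors $tb\pm t'b'$ have squared length at least $T^2/2$ and entries of magnitude at most $2T\Delta$. So $|\psi_\pm|\le e^{-c\log^2d}$ if $T>\log d$. Otherwise,
$$\psi_\pm=e^{-(t^2+t'^2)/2\mp\rho tt'}\Big(1+c_4\sum_i(tb_i\pm t'b_i')^4+O(\Delta^3\log^8d)\Big).$$
The two exponentials differ by $O(|\rho|\log^2d)$. The two quartic sums are $O(\Delta^2\log^4d)$ and differ by $8t^3t'\sum b_i^3b_i'+8tt'^3\sum b_ib_i'^3$. Hence the integrand differs from its Gaussian counterpart by at most
$$C\log^8d\,\Big(\Delta^3+\Delta^2|\rho|+\Delta^2\bar\tau^2+\Big|\sum b_i^3b_i'\Big|+\Big|\sum b_ib_i'^3\Big|\Big).$$
Integration adds a factor $O(\log^2d)$, which proves (c). ∎

**Least squares.** We need only a lower bound on the OLS variance. The matching upper bound will come out of the final argument.

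**Lemma A.9.** *If $d\to\infty$ and $n-d\to\infty$, then $(n-d)|w|^2\ge1-o_P(1)$.*

*Proof.* By passing to subsequences, it suffices to treat two cases.

*Case 1: $d/n$ is bounded away from one.* We use a standard resolvent argument [cf. BZ08]. Fix $\eta>0$. Let $Q=(X^TX+\eta nI)^{-1}$, let $Q_i$ omit row $i$, and put $t=\mathbb E\operatorname{tr}Q$.

The Sherman-Morrison formula gives $|\operatorname{tr}(Q-Q_i)|\le1/(\eta n)$ and $|f^T(Q-Q_i)f|\le\langle Q_if,x_i\rangle^2$. By the Efron-Stein inequality, $\operatorname{tr}Q$ and $nu^TQu$ have vanishing variance. With (F2), this also gives $x_i^TQ_ix_i-t\to0$ in $L^2$. Take expectations in
$$I=\eta nQ+\sum_i\frac{Q_ix_ix_i^T}{1+x_i^TQ_ix_i}.$$
This yields $n\mathbb E[f^TQf]=(\eta+\frac1{1+t})^{-1}+o(1)$, uniformly over unit $f$. Averaging over an orthonormal basis gives $\eta t+\frac t{1+t}=\frac dn+o(1)$. In particular, $\limsup t$ is bounded independently of $\eta$. Therefore
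$$n|w|^2\ge nu^TQu=\big(1-d/n+\eta(1+t)\big)^{-1}+o_P(1).$$
Let $\eta\to0$.

*Case 2: $k=n-d=o(d)$.* Fix an integer $j$ and put $s=jk$. Let $R$ index the last $s+k$ rows, and let $G$ be their restriction to the kernel $N_s$ of the others. Then $G^Tw_R=P_su$. Apply Case 1 to $G$ conditionally on $N_s$, and then Lemma A.3(a):
$$|w_R|^2\ge(1-o_P(1))|P_su|^2/k=(1-o_P(1))\,j/d .$$
By exchangeability and Markov's inequality, this holds for a $1-o_P(1)$ fraction of all sets $R$ of size $s+k$. The average of $|w_R|^2$ over these sets is $|w|^2(s+k)/n$. So $k|w|^2\ge(1-o_P(1))\,j/(j+1)$. Let $j\to\infty$. ∎

We can now put the pieces together.

*Proof of Proposition A.2.* **Mean.** Since $h_S(\tau)=\operatorname{sgn}(\langle\hat a,z\rangle-\tau/|a|)$, symmetry and Lemmas A.3(d), A.5 and A.8(a) give
$$\mathbb EU(\tau)=-2\varphi(0)\,\tau\,\mathbb E[1/|a|]+o(|\tau|)=-\tfrac2\pi\tau+o(|\tau|).\tag{9}$$

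**Variance.** Let $\zeta(q)$ be the covariance of $h_S(\tau)$ and $h_{S'}(\tau)$ when $|S\setminus S'|=q$. Condition on $X$ and apply Lemma A.8(c) with thresholds $\tau/|a|$ and $\tau/|a'|$. Then average using Lemma A.7 and subtract the square of (9). The terms $\frac4{\pi^2}\tau^2$ cancel. Along every sequence $q\to\infty$ we obtain
$$\zeta(q)=\frac4{\pi^2}\frac{d-q}{dq}+o\Big(\frac1q+\tau^2\Big).$$

Fix a small $\eta>0$. For $q\le(1-\eta)d$, the error $o(1/q)$ is small relative to the main term. For larger $q$ we compare with $\lfloor(1-\eta)d\rfloor$, using that $\zeta(d)=0$ and that $\zeta(q)/(d-q)$ is nonincreasing in $q$ [Hoe48, Thm. 5.1]. This loses a factor $1+O(\eta)$. Put $\bar q=d(n-d)/n$, which tends to infinity. As $\eta$ is arbitrary, uniformly over $q\ge\bar q/2$,
$$\zeta(q)\le\Big(\frac4{\pi^2}+o(1)\Big)\frac{d-q}{d(q+1)}+o(\tau^2).$$
For $q<\bar q/2$ we use $\zeta(q)\le1\le(\bar q+2)\frac{d-q}{d(q+1)}$.

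Now $\operatorname{Var}U(\tau)=\sum_qp_q\zeta(q)$ with $p_q=\binom dq\binom{n-d}q/\binom nd$, and
$$p_q\,\frac{d-q}{d(q+1)}=\frac1{n-d+1}\cdot\frac{\binom{n-d}q\binom d{d-1-q}}{\binom n{d-1}} .$$
The last fraction is a hypergeometric distribution with mean $(1-1/d)\bar q$. By the Chernoff bound it gives mass at most $e^{-c\bar q}$ to $q<\bar q/2$. Hence
$$\operatorname{Var}U(\tau)\le\frac{4/\pi^2+o(1)}{n-d}+o(\tau^2).\tag{10}$$

**Covariance with OLS.** Since $X^Ta_S=u$, we have $\langle a_S,w\rangle=|w|^2$. By exchangeability, $\mathbb E[|w_S|^2/|w|^2]=d/n$. Put $H=\sqrt{n-d}\,|w|$ and $\omega=2\varphi(\tau/|a|)/|a|$. The error vector in Lemma A.8(b) is supported on $S$, so
$$\sqrt{n-d}\;\mathbb E[U(\tau)W]=\sqrt{n-d}\;\mathbb E[h_S(\tau)W]=\mathbb E[\omega H]+O(d^{-1/4}).\tag{11}$$
Here $\omega$ is bounded in $L^2$ and $\mathbb E\omega\to2/\pi$. Lemma A.9 gives $\mathbb E[\omega(1-H)_+]\to0$, and thus $\mathbb E[\omega H]\ge2/\pi-o(1)$. With (10),
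$$\operatorname{Var}\Big(U(\tau)-\frac2\pi\frac W{\sqrt{n-d}}\Big)\le\frac{(4-8+4)/\pi^2+o(1)}{n-d}+o(\tau^2).$$
Together with (9), this is the claimed expansion.

Finally take $\tau=0$. By (10), (11) and Cauchy-Schwarz, $\mathbb E[\omega H]\le2/\pi+o(1)$, so $\mathbb E[\omega(H-1)_+]\to0$. By Lemma A.5, $\omega$ is bounded away from zero in probability. Hence $H\to1$ in probability. ∎

*Proof of Theorem 1.1.* For each fixed $t$, Proposition A.2 gives
$$\sqrt{n-d}\;U\big(t/\sqrt{n-d}\big)=\tfrac2\pi(W-t)+o_P(1).$$
Since $U$ is monotone, this holds uniformly for $t$ in bounded sets. As $W$ is tight, every median of the errors $\langle a_S,z\rangle$ equals $(W+o_P(1))/\sqrt{n-d}$. The OLS error is $HW/\sqrt{n-d}$ with $H\to1$, which proves both limits.

Using $B$ random subsets preserves monotonicity and changes $U(\tau)$ by at most $B^{-1/2}$ in $L^2$. The same argument then applies. ∎

*Proof of Theorem 1.2.* Privacy is Proposition A.1. Put $\lambda=\varepsilon_0m$ and $\Gamma=n^{-1/2}+(\ell m)^{-1/2}+\lambda^{-1}$. Since $m\ge\lambda\to\infty$, we have $n-d\sim n$ and $\Gamma\to0$. Let $U_\ell(\tau)$ be the average of $h_S(\tau)$ over the chosen subsets. The standardized error of the output has density proportional to $\exp(-\lambda|U_\ell(\tau)|/4)$, on an interval of length $2r/\sigma_v$ containing $[-1,1]$.

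**The center.** For any symmetric kernel $g$, its average over one partition is a mean of $m$ i.i.d. terms. Given the data, the $\ell$ partition averages are i.i.d., and their mean is the complete average $U^g$. Therefore
$$\mathbb E(U^g_\ell-U^g)^2=\frac1\ell\Big(\frac{\operatorname{Var}g}m-\operatorname{Var}U^g\Big),\qquad\operatorname{Var}U_\ell^g\le\frac{\operatorname{Var}g}m.\tag{12}$$
Set $\xi=\sqrt{\ell m}\,(U_\ell(0)-U(0))$. It has mean zero given the data, and $\mathbb E\xi^2=1-O(1/d)$ by (10) and (12). Applying the fourth moment bound for independent sums across partitions, and then within one partition, gives $\mathbb E\xi^4=O(1)$.

The kernel $g=h(\tau)-h(0)$ has variance at most $C|\tau|$, by Lemmas A.3(d) and A.8(a). So (12), Proposition A.2 and monotonicity show that for each fixed $T$, uniformly over $|\tau|\le T\Gamma$,
$$U_\ell(\tau)=\tfrac2\pi(\tau_0-\tau)+o_P(\Gamma),\qquad\tau_0=\langle w,z\rangle+\frac{\pi\xi}{2\sqrt{\ell m}}=O_P(\Gamma).\tag{13}$$

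**The tails.** Lemmas A.3(d), A.5 and A.8(a) give $|\mathbb Eg|\ge c|\tau|$ for $|\tau|\le1$. Apply Chebyshev's inequality with (12) at the points $\pm2^jT\Gamma$ in $[-1,1]$, for $j\ge0$. The failure probabilities sum to at most $C/(mT\Gamma)\le C/T$. Since $U_\ell(0)=O_P(\Gamma)$ and $U_\ell$ is monotone,
$$|U_\ell(\tau)|\ge c\min(|\tau|,1)\quad\text{for all }|\tau|\ge T\Gamma,$$
with probability arbitrarily close to one when $T$ is large. The unnormalized mass of this region is then at most
$$C\lambda^{-1}e^{-cT\lambda\Gamma}+(2r/\sigma_v)e^{-c\lambda}.\tag{14}$$
By assumption, the second term is eventually at most $e^{-c\lambda/2}$.

**Conclusion.** Note that $\lambda\Gamma\ge1$. By passing to subsequences, we may assume that $\lambda\Gamma$ is bounded or tends to infinity.

If it is bounded, (13) and (14) show that the conditional law of the standardized error is within $o_P(1)$, in total variation, of the Laplace law with center $\tau_0$ and scale $2\pi/\lambda$. A coupling gives the claim.

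If $\lambda\Gamma\to\infty$, fix a small $\eta>0$. By (13) and (14), the region $|\tau-\tau_0|\ge\eta\Gamma$ has unnormalized mass $O_P(\Gamma e^{-c\eta\lambda\Gamma})$. For every fixed $\eta'>0$, the region $|\tau-\tau_0|\le\eta'\Gamma$ has mass at least $\eta'\Gamma e^{-\eta'\lambda\Gamma}$ with probability tending to one. Taking $\eta'<c\eta$ shows that the standardized error is $\tau_0+o_P(\Gamma)$. The Laplace term is itself $o_P(\Gamma)$ in this case, so the claim follows. ∎
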